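# Uniform Superlinear Convergence of Second-Order Multiplier Iteration for Strongly Convex Nonlinear Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known superlinear rates of second-order multiplier iterations depend on a constraint qualification or on an error bound for the multipliers. We show that neither is needed. Suppose that a Kuhn-Tucker pair exists and that, for a fixed penalty parameter, the nonlinear Lagrangian is strongly convex in the primal variable and has a Lipschitz Hessian on the relevant region. Then a safeguarded Newton multiplier iteration reduces the duality gap by the factor $(Ct^{-1/3})^t$ in $t$ exact minimizations. The constant $C$ depends only on smoothness and convexity bounds, the initial distance, and the parameters of the method. A BFGS version uses no second derivatives and satisfies the same estimate with $C$ multiplied by $n+1$, where $n$ is the number of variables. The result applies globally to convex programs with a strongly convex objective and a kernel defined on the whole line. It applies locally to nonlinear and semidefinite programs under the strong second-order sufficient condition alone. In unrestricted dimension, the resulting count $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ is optimal among deterministic second-order multiplier iterations.

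## 1. Introduction

The method of multipliers of Hestenes [1] and Powell [2] is an ascent method for a dual function. Replacing the ascent step by a Newton step gives the second-order multiplier iteration analysed by Bertsekas [3]. Quasi-Newton versions go back to Brusch [4] and Fletcher [5].

We study the problem

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\ge 0,\quad i=1,\dots,m, \tag{INP}$$

with $x\in\mathbb R^n$, by means of the nonlinear Lagrangian [6, 7]

$$H(x,u)=f_0(x)-\langle u,g(x)\rangle,\qquad g_i(x)=k^{-1}\psi(kf_i(x)). \tag{1}$$

The penalty parameter $k>0$ is fixed throughout. Let $x(u)$ minimize $H(\cdot,u)$, put $d(u)=H(x(u),u)$, and let $J(x)$ be the matrix with columns $\nabla g_i(x)$. The first-order iteration is $u_i^+=u_i\psi'(kf_i(x(u)))$. Newton's method for maximizing $d$ is

$$u^+=u-\left(J(x)^T[\nabla_x^2H(x,u)]^{-1}J(x)\right)^{-1}g(x),\qquad x=x(u). \tag{2}$$

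Ren [7] studied (2) and stated local convergence of order two under linear independence of the active gradients, strict complementarity, and second-order sufficiency. For the quadratic augmented Lagrangian, Chen, Zhu, and Zhao [8] proved local superlinear convergence for conic programs without strict complementarity. They assume constraint nondegeneracy and the strong second-order sufficient condition.

Nonunique multipliers are allowed in stabilized sequential quadratic programming [9–11] and in its quasi-Newton version [12]. They are also allowed in the analysis of the augmented Lagrangian method by Cui, Sun, and Toh [13], where superlinear convergence requires an unbounded penalty parameter.

All of these results rest on an error bound for the multipliers. For (INP), its modulus can be arbitrarily large even when the data are uniformly smooth. For semidefinite constraints, the bound may fail altogether. The first-order iteration needs no such bound on convex problems, but it can be slow. For $f_0(x)=x^2/2$, $f_1(x)=x$, and $u^0>0$, it gives $u^{t+1}=u^t\psi'(ku^{t+1})$, so that $u^t\sim1/(k|\psi''(0)|t)$.

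This paper determines what a second-order multiplier iteration can guarantee when only the primal minimization is well conditioned. Under assumptions (a)–(d) of Section 2, Theorem 6 gives

$$f_0(x^*)-d(u^t)\le\left(\frac{C(1+\nu)}{t^{1/3}}\right)^{t}\left(f_0(x^*)-d(u^0)\right),$$

where $\nu=0$ for a Newton variant and $\nu=n$ for a BFGS variant. No smallest singular value, complementarity margin, or Hoffman constant enters $C$. Theorem 9 shows that, in dimension $O(T^2)$, every deterministic second-order multiplier iteration can be left with an error $T^{-O(T)}$ after $T$ steps. Thus the best uniform rate is superlinear, but it has no order greater than one. To our knowledge, both statements are new.

The upper bound starts from the observation that the linearization error of $d$ between $u$ and $v$ is comparable to $\|J(v-u)\|^2$, however degenerate $J$ is. On a small ball of multipliers, a quadratic model therefore has small relative error. We move this ball only by projections that bring its center closer to the solution, so it moves rarely.

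Several ingredients come from earlier work. Relative stability of the Hessian on balls is used in [14, 15]. Counting projections by the decrease of a squared distance is the argument of level methods [16]. We use the BFGS potential of Byrd and Nocedal [17], from which Rodomanov and Nesterov [18] derived explicit superlinear rates for strongly convex functions. The lower bound uses a resisting oracle in the sense of [19].

All vector norms are Euclidean, matrix norms are spectral, and $S(c,\rho)$ is the closed ball with center $c$ and radius $\rho$. For a positive definite matrix $W$ we write $\|y\|_W^2=y^TWy$. The vector of ones is $\mathbf 1$.

## 2. Preliminaries

Let $\psi$ be three times continuously differentiable on $(b,+\infty)$, where $-\infty\le b<0$, and assume:

(H1) $\psi(0)=0$;

(H2) $\psi'>0$ and $\psi'(0)=1$;

(H3) $\psi''<0$.

Write $\phi(t)=k^{-1}\psi(kt)$, and let $L$ denote the ordinary Lagrangian.

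The analysis uses only that $H(x,u)=f_0(x)-\langle u,g(x)\rangle$ with $u$ in a closed convex set $K$. For (INP), $K=\mathbb R^m_+$. For a semidefinite constraint $G(x)\succeq0$, we take the matrix function $g(x)=\phi(G(x))$ and the positive semidefinite cone $K$, and regard symmetric matrices as vectors with the trace inner product.

Let $X\subset\mathbb R^n$ be convex, and let $f_0$ and $g$ be twice continuously differentiable near $X$. Let $x^*\in X$, $u^*\in K$, $D>0$, and $U=K\cap S(u^*,D)$. Our assumptions are the following.

(a) $\nabla_xH(x^*,u^*)=0$, and $\langle u^*,g(x^*)\rangle=0\le\langle u,g(x^*)\rangle$ for all $u\in K$.

(b) For every $u\in U$, the gradient $\nabla_xH(\cdot,u)$ has a zero $x(u)\in X$.

(c) $\lambda I\preceq\nabla_x^2H\preceq\Lambda I$ on $X\times U$, where $\lambda>0$.

(d) For $x,z\in X$ and $u,v\in U$, we have $\|J(x)\|\le\Gamma$ and
$$\|\nabla_x^2H(x,u)-\nabla_x^2H(z,v)\|\le\ell\,(\|x-z\|+\|u-v\|).$$

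These assumptions involve no constraint qualification and no strict complementarity, as the next proposition shows.

**Proposition 1.** *Let the problem data have locally Lipschitz second derivatives, and let $(x^*,u^*)$ be a Kuhn-Tucker pair.*

*(i) Suppose that $f_0$ is strongly convex, $f_1,\dots,f_m$ are concave on $\mathbb R^n$, and $b=-\infty$. Then, for every $k>0$ and every $D>0$, assumptions (a)–(d) hold with a suitable ball $X$.*

*(ii) Suppose that $y^T\nabla_x^2L(x^*,u^*)y>0$ for all $y\ne0$ such that $\nabla f_i(x^*)^Ty=0$ whenever $u_i^*>0$. Then, for every sufficiently large $k$, assumptions (a)–(d) hold with some $D>0$ and some ball $X$ about $x^*$.*

*(iii) For the constraint $G(x)\succeq0$, let $P$ be the orthogonal projector onto $\ker G(x^*)$ and write $Y=G'(x^*)y$. Suppose that $\psi(t)/t\to0$ as $t\to\infty$ and that the strong second-order sufficient condition (compare [20])*

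$$y^T\nabla_x^2L(x^*,u^*)y+2\operatorname{tr}\left(u^*YG(x^*)^\dagger Y\right)>0 \tag{3}$$

*holds for all $y\neq0$ with $u^*YP=0$. Then the conclusion of (ii) holds.*

*Proof.* For (INP), conditions (H1) and (H2) give $\nabla_xH=\nabla_xL$ at every feasible complementary pair. Hence (a) holds.

(i) Each $H(\cdot,u)$ with $u\ge0$ is strongly convex, with the modulus $\lambda$ of $f_0$. Since $\nabla_xH(x^*,u)=-J(x^*)(u-u^*)$, its minimizer lies within $\|J(x^*)\|D/\lambda$ of $x^*$ when $u\in U$. Take a closed ball $X$ containing these minimizers. The remaining bounds follow from compactness.

(ii) We have
$$\nabla_x^2H(x^*,u^*)=\nabla_x^2L(x^*,u^*)+k|\psi''(0)|\sum_iu_i^*\nabla f_i(x^*)\nabla f_i(x^*)^T .$$
By Finsler's lemma, this matrix is positive definite for large $k$. Continuity and the implicit function theorem give (b)–(d).

(iii) The matrix function $\phi$ is of class $C^3$. At $A=\operatorname{diag}(\mu_i)$ its derivatives satisfy
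$$(\phi'(A)[Z])_{ii}=\phi'(\mu_i)Z_{ii},\qquad(\phi''(A)[Z,Z])_{ii}=2\sum_j\phi[\mu_i,\mu_i,\mu_j]Z_{ij}^2,$$
where $\phi[\cdot,\cdot,\cdot]$ is the second divided difference [21, Section 2.3].

Choose an orthonormal basis in which $G(x^*)=\operatorname{diag}(\mu_i)$ and $u^*=\operatorname{diag}(u_i^*)$, so that $u_i^*\mu_i=0$. The first formula gives $\nabla_xH=\nabla_xL$ at this pair, and likewise at any feasible complementary pair. Hence (a) holds. The two formulas together give
$$y^T\nabla_x^2H(x^*,u^*)y=y^T\nabla_x^2L(x^*,u^*)y+\sum_{i}\sum_{j:\,\mu_j>0}\frac{2u_i^*}{\mu_j}\left(1-\frac{\psi(k\mu_j)}{k\mu_j}\right)Y_{ij}^2+k|\psi''(0)|\operatorname{tr}(u^*YPY).$$
As $k\to\infty$, the first two terms converge to the form in (3). The last trace is nonnegative and vanishes exactly when $u^*YP=0$. We conclude as in (ii). □

From now on, assume (a)–(d). For $u\in U$, the point $x(u)$ is the unique minimizer of $H(\cdot,u)$ on $X$. Thus the gap
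$$\Delta(u)=f_0(x^*)-d(u)$$
is convex on $U$, and $\Delta(u^*)=0$. Define $R(v,u)=H(x(u),v)-H(x(v),v)\ge0$.

**Lemma 2.** *Let $u,v\in U$, $x=x(u)$, $y=x(v)-x$, and $q=J(x)(v-u)$. Then*

$$\Delta(v)=\Delta(u)+\langle g(x),v-u\rangle+R(v,u),\qquad q=\left(\int_0^1\nabla_x^2H(x+sy,v)\,ds\right)y. \tag{4}$$

*Let $W$ be positive definite. Suppose that the Hessians of $H(\cdot,u)$ and $H(\cdot,v)$ lie between $a_1W$ and $a_2W$ on the segment $[x,x+y]$, where $a_1>0$. Then*

$$R(v,u)\le\frac{\|q\|_{W^{-1}}^2}{2a_1},\qquad \min\{R(v,u),R(u,v)\}\ge\frac{a_1}{2}\|y\|_W^2\ge\frac{a_1}{2a_2^2}\|q\|_{W^{-1}}^2. \tag{5}$$

*Proof.* Since $H$ is affine in the multiplier,
$$H(x,u)-H(x,v)=\langle g(x),v-u\rangle,\qquad\nabla_xH(x,v)=-q.$$
Together with $\nabla_xH(x+y,v)=0$, these identities give (4).

Expanding $H(\cdot,v)$ at $x$ gives $R(v,u)\le q^Ty-\frac{a_1}2\|y\|_W^2$, which implies the first bound in (5). Expanding each of $H(\cdot,v)$ and $H(\cdot,u)$ at its own minimizer gives the lower bound $\frac{a_1}2\|y\|_W^2$. Finally, (4) gives $\|q\|_{W^{-1}}\le a_2\|y\|_W$. □

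Take $W=I$, $a_1=\lambda$, and $a_2=\Lambda$. The lemma shows that $\Delta$ is differentiable relative to $U$, with gradient $g(x(u))$. With $u=u^*$ it also gives

$$\Delta(v)=\langle v,g(x^*)\rangle+R(v,u^*)\ge\frac\lambda2\|x(v)-x^*\|^2. \tag{6}$$

## 3. The Second-Order Multiplier Iteration

The method has a starting point $u^0\in K$ and two parameters $\rho_0,\gamma>0$. We require

$$\|u^0-u^*\|+\rho_0\le D,\qquad\gamma\le\lambda/\Lambda^2. \tag{7}$$

For $u\in U$ and $x=x(u)$, define the closed convex set

$$Q(u)=\left\{v\in K:\ \langle g(x),v-u\rangle+\frac\gamma2\|J(x)(v-u)\|^2\le0\right\}. \tag{8}$$

By Lemma 2 and (7), $Q(u)$ contains every $v\in U$ with $\Delta(v)\le\Delta(u)$. In particular, it contains $u$ and $u^*$.

**Algorithm** (Newton variant and BFGS variant).

*Step 1.* Set $u=u^0$ and $j=1$, and compute $x(u)$.

*Step 2.* Begin epoch $j$ by setting $\rho=2^{-j}\rho_0$, $c=u$, and $M=I$.

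*Step 3.* Put $x=x(u)$. In the Newton variant, replace $M$ by $[\nabla_x^2H(x,u)]^{-1}$. Let $v$ be any solution of

$$\text{minimize }\ \langle g(x),v-u\rangle+\tfrac12\|J(x)(v-u)\|_M^2\quad\text{subject to } v\in B:=K\cap S(c,\rho). \tag{9}$$

Compute $x(v)$, and put $q=J(x)(v-u)$ and $y=x(v)-x$.

*Step 4.* In the BFGS variant, if $q\ne0$, replace $M$ by

$$M^+=M-\frac{Mqq^TM}{q^TMq}+\frac{yy^T}{q^Ty}. \tag{10}$$

In both variants, if $d(v)\ge d(u)$, replace $u$ by $v$.

*Step 5.* Let $c'$ be the projection of $c$ onto $Q(u)$. If $\|c'-c\|>\rho/2$, set $c=c'$ and $M=I$.

*Step 6.* If Steps 3–5 have been executed $8^j$ times in this epoch, increase $j$ by one and go to Step 2. Otherwise go to Step 3.

One execution of Steps 3–5 is an *iteration*. It uses exactly one minimization of $H$. We write $u^t$ for the value of $u$ after $t$ iterations. A *phase* is a maximal run of iterations within one epoch that use the same center $c$.

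In the Newton variant, (9) reduces to (2) when the restriction $v\in B$ is dropped and the matrix in (2) is invertible. In the BFGS variant, (4) gives $q^Ty>0$ whenever $q\neq0$, so $M$ stays positive definite.

For the current set $B$, let
$$E(u)=\Delta(u)-\min_B\Delta$$
be the part of the gap that can be removed without leaving $B$. The first lemma bounds the number of phases and compares $E$ with $\Delta$.

**Lemma 3.** *Assume (a)–(d) and (7). Each epoch has at most $5D^2/\rho^2$ phases. At the beginning of every iteration, $u\in B\subset U$ and*

$$a\,\Delta(u)\le E(u)\le\Delta(u),\qquad a=\frac{\lambda\gamma\rho}{2D}. \tag{11}$$

*Proof.* We argue by induction over the iterations. The projection in Step 5 satisfies

$$\|c'-z\|^2\le\|c-z\|^2-\|c'-c\|^2\qquad\text{for all }z\in Q(u). \tag{12}$$

Taking $z=u$ shows that $u$ remains in the ball when the center moves. Taking $z=u^*$ shows that $\|c-u^*\|$ does not increase within an epoch.

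At the end of epoch $j$, the center is replaced by $u$ and so moves by at most $2^{-j}\rho_0$. Hence every point of $B$ in epoch $j$ lies within
$$\|u^0-u^*\|+\sum_{i\le j}2^{-i}\rho_0\le D$$
of $u^*$. This proves $B\subset U$.

Each move in Step 5 decreases $\|c-u^*\|^2$ by more than $\rho^2/4$. An epoch therefore has at most $1+4D^2/\rho^2\le5D^2/\rho^2$ phases.

At the beginning of an iteration, Steps 2 and 5 ensure that some $z\in Q(u)$ has $\|z-c\|\le\rho/2$. Put $\tau=\lambda\gamma\le1$ and $w=u+\tau(z-u)$. Then $\|w-c\|\le\rho-\tau\rho/2$. By Lemma 2, with $x=x(u)$,
$$\Delta(w)\le\Delta(u)+\tau\left(\langle g(x),z-u\rangle+\frac\gamma2\|J(x)(z-u)\|^2\right)\le\Delta(u).$$
Since $\|u^*-w\|\le D$ and $aD=\tau\rho/2$, the point $w+a(u^*-w)$ belongs to $B$. By convexity, its gap is at most $(1-a)\Delta(u)$. This proves the left inequality in (11). The right inequality follows from $\Delta\ge0$. □

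Now fix a phase and put

$$W=\nabla_x^2H(x(c),c),\qquad\delta=\frac{\ell(\lambda+\Gamma)}{\lambda^2}\,\rho. \tag{13}$$

The matrix $W$ is used only in the analysis. By (4), $\|x(v)-x(c)\|\le\Gamma\rho/\lambda$ for $v\in B$. Assumption (d) then gives

$$(1-\delta)W\preceq\nabla_x^2H(z,v)\preceq(1+\delta)W\qquad\text{for }v\in B,\ z\in\operatorname{conv}x(B). \tag{14}$$

The error of the matrix $M$ used in (9) is measured by
$$\theta=\min\left\{1,\ \frac{\|Mq-W^{-1}q\|_W}{\|q\|_{W^{-1}}}\right\},$$
with $\theta=0$ if $q=0$.

**Lemma 4.** *If an iteration replaces $u$ by $u^+$, then, for the set $B$ used in that iteration,*

$$E(u^+)\le12(\theta^2+\delta)E(u). \tag{15}$$

*Proof.* Step 4 gives $E(u^+)=\min\{E(u),E(v)\}$. We may therefore assume $\theta^2+\delta\le1/8$, and it suffices to estimate $E(v)$.

Write $|\cdot|=\|\cdot\|_{W^{-1}}$. Let $\hat u$ minimize $\Delta$ on $B$, and put $w=J(x)(\hat u-u)$. Since $(1-\delta)^{-1}\le1+2\delta$ and $(1-\delta)(1+\delta)^{-2}\ge1-3\delta$, relations (5) and (14) give
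$$R(v,u)\le\frac{1+2\delta}2|q|^2,\qquad\min\{R(\hat u,u),R(u,\hat u)\}\ge\frac{1-3\delta}2|w|^2.$$
Optimality of $\hat u$ implies $\langle g(x(\hat u)),u-\hat u\rangle\ge0$. Hence, by (4),

$$E(u)\ge R(u,\hat u)\ge\frac5{16}|w|^2. \tag{16}$$

Optimality of $v$ in (9) gives
$$\langle g(x),v-\hat u\rangle\le(Mq)^T(w-q)\le q^TW^{-1}(w-q)+\theta|q|\,|w-q|.$$
Therefore
$$\begin{aligned}
E(v)&=\langle g(x),v-\hat u\rangle+R(v,u)-R(\hat u,u)\\
&\le-\tfrac12|w-q|^2+\theta|q|\,|w-q|+\delta|q|^2+\tfrac32\delta|w|^2\\
&\le-\tfrac14|w-q|^2+(\theta^2+\delta)|q|^2+\tfrac32\delta|w|^2.
\end{aligned}$$
Insert $|q|^2\le2|w|^2+2|w-q|^2$. Since $2(\theta^2+\delta)\le1/4$, we obtain $E(v)\le\frac72(\theta^2+\delta)|w|^2$. Now (16) gives (15). □

**Lemma 5.** *Let $\delta\le1/8$. Put $\nu=0$ for the Newton variant and $\nu=n$ for the BFGS variant. The first $N$ iterations of a phase satisfy*

$$\sum_{i=1}^N\theta_i^2\le4\nu(\Lambda+\lambda^{-1})+12\delta N. \tag{17}$$

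*Proof.* In the Newton variant, (14) gives $\theta\le2\delta$, and hence $\theta^2\le\delta$.

For the BFGS variant, replace $M,q,y$ by $W^{1/2}MW^{1/2}$, $W^{-1/2}q$, $W^{1/2}y$. This preserves the form of (10). Following [17], use the potential
$$\Phi(M)=\operatorname{tr}M-\log\det M-n\ge0.$$
The transformed matrix equals $W$ at the start of the phase, so the initial potential is at most $n(\Lambda+\lambda^{-1})$.

Consider an update, and scale $q$ and $y$ so that $\|q\|=1$. By (4) and (14), $q=Zy$ for a symmetric matrix $Z$ with $\|Z-I\|\le\delta$. Thus
$$\frac{\|y\|^2}{q^Ty}\le1+2\delta,\qquad-\log q^Ty\le\delta.$$
Put $\mu=q^TMq$ and $\zeta=\|Mq-\mu q\|$. Since $\det M^+=(q^Ty/\mu)\det M$,
$$\Phi(M^+)-\Phi(M)=\frac{\|y\|^2}{q^Ty}-\frac{\|Mq\|^2}\mu-\log\frac{q^Ty}\mu\le3\delta-\omega,$$
where $\omega=\mu-1-\log\mu+\zeta^2/\mu$.

If $\mu\le2$, then $\mu-1-\log\mu\ge(\mu-1)^2/4$, so $\theta^2\le(\mu-1)^2+\zeta^2\le4\omega$. If $\mu>2$, then $4\omega\ge4(1-\log2)>1\ge\theta^2$. Summing over the updates proves (17). □

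**Theorem 6.** *Assume (a)–(d) and (7), and let $\nu$ be as in Lemma 5. Then, for every $t\ge1$,*

$$\frac\lambda2\|x(u^t)-x^*\|^2\le\Delta(u^t)\le\left(\frac{C(1+\nu)}{t^{1/3}}\right)^t\Delta(u^0). \tag{18}$$

*The constant $C$ is bounded by a universal polynomial in $\lambda^{-1},\Lambda,\Gamma,\ell,D,\rho_0^{-1},\gamma^{-1}$. Moreover, $u^t$ converges to a point $\bar u\in U$ with $\Delta(\bar u)=0$.*

*Proof.* The left inequality is (6). To prove the right one, attach to each iteration the number $\chi=12(\theta^2+\delta)$.

In epoch $j$, the number of phases is at most $P_j=5D^2\rho_0^{-2}4^j$, and both $a$ and $\delta$ are constant multiples of $2^{-j}$. When $\delta\le1/8$, Lemma 5 bounds the sum of the numbers $\chi$ over the epoch by
$$48\nu(\Lambda+\lambda^{-1})P_j+156\,\delta\,8^j.$$
We can therefore choose $A\ge1$, bounded by a polynomial in the listed quantities, such that $2^j\ge A$ implies

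$$\delta\le\frac18,\qquad P_j\log\frac{2^j}a\le8^j,\qquad\sum_{\text{epoch }j}\chi\le A(1+\nu)4^j. \tag{19}$$

Put $\eta_j=A(1+\nu)2^{-j}$. We claim that the first $N\le8^j$ iterations of epoch $j$ multiply $\Delta$ by at most

$$\eta_j^N\exp(2\cdot8^j). \tag{20}$$

If $2^j<A$, this holds because $\eta_j>1$ and $\Delta$ never increases.

Let $2^j\ge A$. Consider a phase, or an initial part of one, with iterates $u_0,\dots,u_p$, where $p\ge1$. Lemmas 3 and 4 and the inequality $\chi\le\eta_j\exp(\chi/\eta_j)$ give
$$\Delta(u_p)\le\Delta(u_{p-1})\le\frac{E(u_{p-1})}a\le\frac{\Delta(u_0)}a\prod_{i=1}^{p-1}\chi_i\le\frac{2^j}a\,\eta_j^{\,p}\exp\left(\sum_{i=1}^p\frac{\chi_i}{\eta_j}\right)\Delta(u_0).$$
Multiplying over the phases and using (19) proves (20).

If iteration $s$ belongs to epoch $j$, then $8^{j-1}\le s\le8^{j+1}$. In particular, $\eta_j\le2A(1+\nu)s^{-1/3}$. Also, the sum of $8^j$ over the epochs met by the first $t$ iterations is at most $10t$. Consequently,
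$$\Delta(u^t)\le\left(2A(1+\nu)\right)^t(t!)^{-1/3}e^{20t}\Delta(u^0).$$
Since $t!\ge(t/e)^t$, estimate (18) follows.

Finally, let $\bar u$ be a cluster point of $(u^t)$ in the compact set $U$. Then $\Delta(\bar u)=0$, so $\bar u\in Q(u)$ for all $u\in U$. By (12), $\|c-\bar u\|$ does not increase within an epoch. Between epochs $j$ and $j+1$, it increases by at most $2^{-j}\rho_0$. Hence this distance converges. Since $\|u-c\|\le\rho\to0$, its limit is zero, and $u^t\to\bar u$. □

**Corollary 7.** *In each setting of Proposition 1, and with parameters satisfying (7), both variants generate points $x(u^t)$ converging R-superlinearly to $x^*$ and multipliers converging to a Kuhn-Tucker multiplier for $x^*$. In setting (i), this holds for all $k>0$, $u^0\ge0$, and $\rho_0>0$, provided that $\gamma$ is sufficiently small.*

*Proof.* Apply Theorem 6, taking $D=\|u^0-u^*\|+\rho_0$ in setting (i). By (6), the limit satisfies $x(\bar u)=x^*$ and $\langle\bar u,g(x^*)\rangle=0$. Since $\phi(t)>0$ for $t>0$, the pair $(x^*,\bar u)$ is complementary. Hence $\nabla_xL(x^*,\bar u)=\nabla_xH(x^*,\bar u)=0$. □

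*Remark 8.* Suppose that the multipliers are confined to a given compact convex set $K\subset S(u^*,D)$ for which (a)–(d) hold, and that $\rho_0\le D$. Then no bound on $\lambda/\Lambda^2$ has to be known: one may use $\gamma=2^{-j}$ in epoch $j$. The inclusion $B\subset U$ is automatic, the epochs with $\gamma>\lambda/\Lambda^2$ are absorbed in $A$, and (19) still holds after enlarging $A$.

## 4. A Lower Bound for Second-Order Multiplier Iterations

Fix $\psi$ and $k$. By a *deterministic second-order multiplier iteration* we mean any deterministic procedure that learns about (INP) only through calls of the following kind. It chooses $u\in\mathbb R^m_+$ and receives:

- the minimizer $x(u)$ of $H(\cdot,u)$ on $X$;
- the values and gradients of $f_0,\dots,f_m$ at $x(u)$;
- the matrix $\nabla_x^2H(x(u),u)$.

Memory and computation between calls are unrestricted. The definition includes the first-order iteration, iteration (2), and both variants of our algorithm.

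Let $\mathcal P$ be the class of problems (INP), of all dimensions, that satisfy (a)–(d) with
$$X=S(0,1),\qquad\lambda=\tfrac12,\qquad\Lambda=2,\qquad\Gamma=\ell=D=1,\qquad\|u^*\|\le\tfrac12,\qquad\Delta(0)\le1.$$

**Theorem 9.** *There is a constant $c_0=c_0(\psi,k)>0$ with the following property. For every $T\ge1$ and every deterministic second-order multiplier iteration that outputs a point $\tilde x$ after $T$ calls, there is a problem in $\mathcal P$ with $n,m=O(T^2)$ for which*

$$\|\tilde x-x^*\|\ge(c_0/T^2)^{4T+3}. \tag{21}$$

*This problem is convex on $X$ and satisfies linear independence of the active gradients and strict complementarity.*

*Proof.* We construct a chain of hidden directions, of which each call reveals at most two.

*The family of problems.* Put
$$r=2T+2,\qquad N=T+2,\qquad n=rN,\qquad m=(r-1)N\le9T^2.$$
Let $\sigma=c_0/T^2$ with $c_0\le1/144$, so that $\sigma\le1/(16m)$. Put $\alpha_j=\sigma^{2j-1}$ and $\kappa=\sum_{j=1}^r\alpha_j^2$.

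Split $x$ into blocks $x_1,\dots,x_r\in\mathbb R^N$, and split $u$ and $g$ into $r-1$ blocks of the same size. Given unit vectors $\xi_1,\dots,\xi_r\in\mathbb R^N$ orthogonal to $\mathbf 1$, write $z_j=\langle\xi_j,x_j\rangle$ and define

$$\begin{aligned}
g^{(j)}(x)&=\sigma\left(z_jz_{j+1}\,\xi_j-\alpha_{j+1}x_j-(\|x\|^2-\kappa)\mathbf 1\right),\qquad 1\le j<r,\\
f_0(x)&=\left(\tfrac12-\sigma^2m\right)\|x\|^2-\alpha_1z_1-\sigma^2\sum_{j<r}\alpha_{j+1}\langle\mathbf 1,x_j\rangle.
\end{aligned} \tag{22}$$

On $X$, every scalar component $g_i$ satisfies

$$|g_i|\le2\sigma,\qquad\|\nabla g_i\|\le4\sigma,\qquad-3\sigma I\preceq\nabla^2g_i\preceq-\sigma I. \tag{23}$$

Set $f_i=\phi^{-1}\circ g_i$. Near zero, $(\phi^{-1})'\ge1/2$ and $|(\phi^{-1})''|\le C_1$ for some $C_1=C_1(\psi,k)$. If $c_0$ is small enough, then $f_i$ is defined near $X$ and
$$\nabla^2f_i\preceq\left(-\sigma/2+16C_1\sigma^2\right)I\preceq0\quad\text{on }X.$$
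We have obtained a convex problem whose nonlinear Lagrangian is exactly $f_0-\langle u,g\rangle$.

*The solution.* Put
$$x_j^*=\alpha_j\xi_j,\qquad u_j^*=\sigma(\mathbf 1+\xi_j).$$
Then $g(x^*)=0$ and $\|u^*\|\le1/8$. Also $u^*>0$, because a unit vector orthogonal to $\mathbf 1$ has all entries in $(-1,1)$. Up to an additive constant,
$$H(x,u^*)=\tfrac12\|x\|^2-\alpha_1z_1-\sigma^2\sum_{j<r}z_j(z_{j+1}-\alpha_{j+1}).$$
Its gradient vanishes at $x^*$, since $\alpha_{j+1}=\sigma^2\alpha_j$. Thus (a) and strict complementarity hold.

By (23), $\nabla_x^2H\succeq\frac12I$ for all $u\ge0$, so every call has a unique answer. For $u\in U$ we have $\|u\|\le2$, and hence
$$\nabla_x^2H\preceq(1+6\sigma\sqrt m)I\preceq2I,\qquad\|\nabla_xH(0,u)\|\le4\sigma\le\tfrac14.$$
This proves (c). It also proves (b), since the quadratic $H(\cdot,u)$ has its minimizer in $S(0,1/2)$.

Further, $\|J\|\le4\sigma\sqrt m\le1$ on $X$. The Hessian does not depend on $x$ and has Lipschitz constant at most $3\sigma\sqrt m\le1$ in $u$. Finally, (5) and (6) give $\Delta(0)\le\|u^*\|^2\le1$. The problem therefore belongs to $\mathcal P$.

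To check linear independence, note that $\nabla f_i(x^*)=\nabla g_i(x^*)$. Block $j$ of $\sigma^{-1}J(x^*)p$ is
$$\alpha_{j+1}\left(\langle\xi_j,p_j\rangle\xi_j-p_j\right)+\left(\alpha_{j-1}\langle\xi_{j-1},p_{j-1}\rangle-2\alpha_j\langle\mathbf 1,p\rangle\right)\xi_j,$$
where terms containing $p_0$ or $p_r$ are omitted. Suppose that all blocks vanish. The components orthogonal to $\xi_j$ show that $p_j$ is a multiple of $\xi_j$ for each $j<r$. Hence $\langle\mathbf 1,p\rangle=0$. The components along $\xi_j$ now give $p=0$.

*The choice of directions.* Fix $\xi_1$ in advance. When the procedure makes its $t$th call $u^t$, choose $\xi_j$ for $j=2t,2t+1$ orthogonal to
$$\mathbf 1,\ u_j^1,\dots,u_j^t.$$
This is possible because $N=T+2$. After the last call, choose any unit vector $\xi_r\perp\mathbf 1$.

We show that the answer to call $t$ depends only on $\xi_1,\dots,\xi_{2t+1}$, so that this construction is consistent. Every completion obeying the rule has
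$$\langle\xi_j,u_j^t\rangle=0\qquad\text{for }2t\le j<r.$$
By (22), the function $H(\cdot,u^t)$ then involves only $\xi_1,\dots,\xi_{2t}$. The same is true of its minimizer and its Hessian.

For $j\ge2t+1$, the reflection $x_j\mapsto x_j-2z_j\xi_j$ preserves both $X$ and $H(\cdot,u^t)$. By uniqueness of the minimizer, $z_j=0$ at $x(u^t)$. Hence, for $2t+1\le j<r$, the term $z_jz_{j+1}\xi_j$ vanishes at $x(u^t)$ together with its first derivatives. All other terms in (22) involve only $\xi_1,\dots,\xi_{2t+1}$. The values and gradients of the $f_i$ are determined by those of the $g_i$, so the assertion follows.

In particular, replacing $\xi_r$ by $-\xi_r$ changes none of the $T$ answers, and so it does not change $\tilde x$. The solutions of the two problems are at distance $2\alpha_r=2\sigma^{4T+3}$. Thus (21) holds for one of them. □

**Corollary 10.** *Fix $\psi$ and $k$. As $\varepsilon\to0$, the least number of calls with which a deterministic second-order multiplier iteration can guarantee $\|\tilde x-x^*\|\le\varepsilon$ on all of $\mathcal P$ is*

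$$\Theta\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

*Proof.* Run the Newton variant with $u^0=0$, $\rho_0=1/2$, and $\gamma=1/8$. Then $C$ in (18) is an absolute constant, and $\|x(u^t)-x^*\|^2\le4t^{-t/6}$ for $t\ge C^6$. This gives the upper bound. Conversely, (21) forces $T\log(T+1)\ge c_1\log(1/\varepsilon)$ for some $c_1=c_1(\psi,k)>0$. □

These results count exact minimizations of $H$. They do not count the work of solving (9) or of projecting onto (8); both are convex problems that need no further evaluations of the data. The constants multiplying $t\log t$ in the exponents of (18) and (21) do not match, and we make no optimality claim in fixed dimension.

Theorem 9 does not contradict local convergence of order two on a single regular problem. It shows that the onset of such convergence cannot be bounded in terms of the constants in (a)–(d). By Theorem 6, the onset of superlinear convergence can.
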